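\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}
\numberwithin{table}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\mathrm{tr}}
\allowdisplaybreaks

\begin{document}

\title{Exact detection thresholds for structural break tests\\ based on partial sample eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Aue, Rice and S\"onmez (2018) test for a break in the spectrum of a covariance operator by following the eigenvalues of partial sample covariance operators. This paper determines what such tests can achieve when the eigenfunctions may also change at the break. A dimension-free Chebyshev inequality with best possible constant is proved for the $j$th eigenvalue along a segment of covariance operators. For a simple eigenvalue and ergodic regimes with four moments, the $j$th cumulative sum test is shown to be consistent for all eigenfunctions and all untrimmed break fractions if and only if the pre-break eigenvalue is absent from the post-break spectrum. This corrects the original consistency statement. If it is absent, let $q$ count the post-break eigenvalues above it and let $r=\min\{2j,2q+1\}$. For $n$ independent Gaussian curves and least favorable eigenfunctions, the number of post-break curves needed by the test is of exact order $n^{1-1/(2r)}$. With known mean, the exact order for the best procedure based on the whole path of the $j$th partial sample eigenvalue is $n^{1-1/(2r-1)}$. Both orders hold for every such pair of spectra, however large the break.
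\end{abstract}

\section{Introduction}\label{sec:intro}

The eigenvalues of a covariance operator record how much variation each principal component carries, and their stability over time is a basic question in the analysis of functional time series. Aue, Rice and S\"onmez (2018), cited below as ARS, address it by computing the eigenvalues from the first $k$ of $n$ curves and following them as $k$ grows. They prove an invariance principle for this path and derive cumulative sum (CUSUM) tests for a single eigenvalue and for the $d$ largest eigenvalues jointly.

The power of these tests depends on a nonlinear object. If the covariance operator changes from $c_1$ to $c_2$, then a partial sample estimates a mixture $(1-s)c_1+sc_2$, where $s$ never exceeds the fraction of post-break curves. The consistency proof in ARS treats the $j$th eigenvalue of this mixture as linear in $s$. This is correct if the eigenfunctions and their order do not change. In general one has to ask how flat the eigenvalue can be for small $s$, given the spectra at $s=0$ and $s=1$.

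This paper answers that question and draws the statistical consequences. First, the $j$th eigenvalue is shown to obey Chebyshev's extrapolation inequality for polynomials, with a degree that does not depend on the dimension. This leads to the exact condition on the two spectra under which the tests for simple eigenvalues are consistent whatever the eigenfunctions and the break fraction. Second, the largest possible order of flatness $r$ is found for a simple eigenvalue and every pair of spectra meeting this condition. It equals $2j$ if the $j$th eigenvalue increases. Third, for independent Gaussian curves, $r$ determines how many post-break curves are needed in the worst case. For an increase of the $j$th eigenvalue the ARS test needs of the order $n^{1-1/(4j)}$. With known mean, reweighting reduces this to $n^{1-1/(4j-1)}$, and a total variation bound shows that no function of the eigenvalue path can do better. In contrast, any diverging number of post-break curves suffices if the curves themselves may be used.

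Partial sample eigenvalues have also been used by Kao et al.\ (2018) for vector time series, by Horv\'ath and Rice (2019) for factor models, and by D\"ornemann and Paul (2024) for spiked covariance models, where the focus is on changes in the size and not the direction of the spikes. Dette and Kutta (2021) allow the eigenfunctions to change. They work with a fixed break fraction, split the sample at a break date estimated from the full operator, and compare the two eigensystems. Their procedure is not a function of the path studied here. Weighting a CUSUM process to find breaks near the end of the sample is a standard device; see Horv\'ath et al.\ (2022) for covariance functions. The thresholds above appear to be new.

The closest mathematical work concerns eigencurves of two-parameter eigenvalue problems. Binding and Volkmer (1996) show for Sturm--Liouville equations that a straight line meets the first $j$ eigencurves at most $2j$ times, and Rivas and Robinson (2019) extend this to bilinear forms on Hilbert spaces. The qualitative bound on the order of flatness is also a form of the classical bound on the length of Jordan chains in indefinite inner product spaces; see Gohberg et al.\ (2005). These facts are not claimed here. What is added is the quantitative inequality, uniformity over the eigenfunctions, and attainment of the order for prescribed spectra. The proof of the inequality uses a theorem of Li and Sze (2008) on higher rank numerical ranges.

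Section \ref{sec:frame} sets up the model and states the results on eigenvalues of mixtures. Section \ref{sec:tests} applies them to testing, Section \ref{sec:ex} gives an explicit example, and Section \ref{sec:conc} concludes. Proofs are in Appendices \ref{app:A} and \ref{app:B}. Throughout, $H=L^2([0,1])$, $\|\cdot\|$ is the norm of $H$ or the operator norm, and $|\cdot|$ is the Euclidean or Frobenius norm. The $l$th largest eigenvalue of $c$ is $\lambda_l(c)$, with $\lambda_0(c)=\infty$. Statement numbers for ARS refer to the arXiv version of April 2018.

\section{Framework}\label{sec:frame}

Let $X_i=\mu+\varepsilon_i$, $i=1,\ldots,n$, where the centered errors have covariance operator $c_1$ for $i\le k^*$ and $c_2$ for $i>k^*$. The number of post-break curves is $m=n-k^*$. Given nonincreasing, nonnegative and summable sequences $\alpha$ and $\beta$, let $\mathcal C(\alpha,\beta)$ be the set of all pairs
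\[
c_1=\sum_{l\ge1}\alpha_l\,\varphi_l\otimes\varphi_l,\qquad
c_2=\sum_{l\ge1}\beta_l\,\psi_l\otimes\psi_l,
\]
with orthonormal systems $(\varphi_l)$ and $(\psi_l)$ in $H$. Call $\alpha_l$ {\it simple} if $\alpha_{l-1}>\alpha_l>\alpha_{l+1}$. Define
\[
c(s)=(1-s)c_1+sc_2,\qquad f_l(s)=\lambda_l(c(s)),\qquad s\in[0,1].
\]
The first $k$ curves have average covariance operator $c(s_k)$ with $s_k=(k-k^*)_+/k$. If $k^*=\tau n$, the partial samples therefore estimate $f_l$ on $[0,1-\tau]$ only. The first theorem limits how much can remain hidden. Let $T_p$ be the Chebyshev polynomial of degree $p$.

\begin{theorem}\label{thm:cheb}
Let $j\ge1$, $\tau\in(0,1)$ and $\nu>0$. For $(c_1,c_2)\in\mathcal C(\alpha,\beta)$ with $L=\|c_2-c_1\|>0$, put
\[
\eta=\max_{0\le s\le1-\tau}|f_j(s)-\nu|,\qquad q=\#\{l\colon\beta_l>\nu\},\qquad p=j+q,\qquad g_l=|\beta_l-\nu|.
\]

(a) It holds that
\begin{equation}\label{eq:cheb}
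T_p\Big(\frac{1+\tau}{1-\tau}\Big)\,\eta\;\ge\;g_j\prod_{l\le p,\;l\ne j}\frac{g_l}{g_l+L}.
\end{equation}

(b) Let $q\in\{j-1,j\}$ and $\rho>0$. There is a sequence of pairs of finite rank with this value of $q$ along which $L/g_l\to\rho$ for all $l\le p$, $l\ne j$, and
\[
\liminf\frac{g_j}{\eta}\ge T_p\Big(\frac{1+\tau}{1-\tau}\Big)(1+\tau\rho)^{p-1}.
\]
\end{theorem}

Part (a) requires no spacing of eigenvalues, and the curves $f_l$ may cross. For $q\in\{j-1,j\}$, letting $\rho\to0$ in part (b) shows that the Chebyshev constant cannot be lowered. Letting $\rho\to\infty$ shows that none of the $p-1$ factors can be dropped.

The next result describes the behavior near $s=0$ for fixed spectra. Let $S$ be the set of indices under test, either $S=\{j\}$ or $S=\{1,\ldots,d\}$.

\begin{assumption}\label{as:spec}
The $\alpha_l$, $l\in S$, are simple, at least one of them does not occur in $\beta$, and one of the following holds.

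(i) $S=\{j\}$. Then set $r=\min\{2j,2q+1\}$, where $q=\#\{l\colon\beta_l>\alpha_j\}$.

(ii) $S=\{1,\ldots,d\}$ and $\beta_l\ge\alpha_l$ for all $l\le d$. Then set $r=2$.
\end{assumption}

If the $\alpha_l$, $l\in S$, are simple, then so are the $f_l(s)$ for small $s$. Let $u_l(s)$ be the corresponding unit eigenfunctions, continuous in $s$, with $u_l(0)=\varphi_l$. Put $D=\mathrm{diag}(\alpha_l\colon l\in S)$ and
\[
\eta_S(t)=\max_{l\in S}\max_{0\le s\le t}|f_l(s)-\alpha_l|,\qquad
V_a(s)=\big(\langle c_au_l(s),u_{l'}(s)\rangle\big)_{l,l'\in S},\quad a=1,2.
\]
Thus $V_2(s)$ is the covariance matrix of the scores of a post-break curve on the current eigenfunctions.

\begin{theorem}\label{thm:order}
Let Assumption \ref{as:spec} hold.

(a) There is a constant $K$, depending only on $\alpha$, $\beta$ and $S$, such that $\eta_S(t)\ge t^r/K$ for all $t\in[0,1]$ and all pairs in $\mathcal C(\alpha,\beta)$.

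(b) There is a pair in $\mathcal C(\alpha,\beta)$ for which
\begin{equation}\label{eq:flat}
\eta_S(s)=O(s^r)\qquad\mbox{and}\qquad|V_2(s)-D|=O(s^{r-1})\qquad(s\to0).
\end{equation}
\end{theorem}

A pair satisfying \eqref{eq:flat} is called {\it flat}. The inequalities $\beta_l\ge\alpha_l$ in Assumption \ref{as:spec}(ii) are used only to construct a flat pair.

\section{Structural breaks with changing eigenfunctions}\label{sec:tests}

\subsection{Consistency of the CUSUM tests}

Let $\hat\lambda_l(x)$ be the $l$th eigenvalue of $\hat c_x=n^{-1}\sum_{i\le nx}(X_i-\bar X)\otimes(X_i-\bar X)$, and let $\hat\varphi_l$ be the $l$th eigenfunction of the full sample operator. For a trimming parameter $\delta\in(0,1)$, define
\[
\kappa_{n,l}(x)=\sqrt n\Big(\hat\lambda_l(x)-\frac{\lfloor nx\rfloor}n\hat\lambda_l(1)\Big),\qquad
J_{S,n}=\sup_{\delta\le x\le1}\kappa_n(x)^\top\hat\Sigma^{-1}\kappa_n(x),
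\]
where $\kappa_n=(\kappa_{n,l})_{l\in S}$. The lag-window estimator $\hat\Sigma$ has entries
\[
\hat\Sigma(l,l')=\frac1n\sum_{i,i'=1}^nw\Big(\frac{i-i'}h\Big)(y_{l,i}-\bar y_l)(y_{l',i'}-\bar y_{l'}),\qquad y_{l,i}=\langle X_i-\bar X,\hat\varphi_l\rangle^2.
\]
The window $w$ is taken to be symmetric and nonnegative definite, with bounded support and $w(0)=1$, as are the Bartlett and Parzen windows. The bandwidth satisfies $1\le h=o(\sqrt n)$. Set $J_{S,n}=\infty$ if $\hat\Sigma$ is singular.

For $S=\{1,\ldots,d\}$ this is the joint statistic of ARS. For $S=\{j\}$ it is the square of their $j$th individual statistic, including the factor $\sqrt n$ that its limit theorem requires. Critical values are taken from the null limit
\begin{equation}\label{eq:null}
J_{S,n}\stackrel{D}{\to}\sup_{\delta\le x\le1}\sum_{l\in S}B_l^2(x),
\end{equation}
where the $B_l$ are independent Brownian bridges. ARS estimate the break fraction by a maximizer $\hat x_{j,n}$ of $|\kappa_{n,j}|$ on $[\delta,1]$.

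\begin{assumption}\label{as:erg}
The break date is $k^*=\lfloor\tau n\rfloor$ with $\tau\in(\delta,1)$. The errors before and after $k^*$ are taken from two strictly stationary and ergodic sequences whose norms have finite fourth moments.
\end{assumption}

\begin{theorem}\label{thm:cons}
Let Assumption \ref{as:erg} hold.

(a) For $l\in S$, $n^{-1/2}\sup_{\delta\le x\le1}|\kappa_{n,l}(x)|$ converges in probability to a constant not smaller than $\tau\eta_{\{l\}}(1-\tau)/2$. If some $\alpha_l$, $l\in S$, is positive and does not occur in $\beta$, then $J_{S,n}\stackrel P\to\infty$.

(b) Let the errors be independent and Gaussian. Suppose that $c_2\varphi_l=\alpha_l\varphi_l$ and $f_{l-1}(s)>\alpha_l>f_{l+1}(s)$ for all $l\in S$ and $s\in[0,1-\tau]$. Then \eqref{eq:null} holds.

(c) If $\alpha_j$ is simple and does not occur in $\beta$, and if $\langle c_2\varphi_j,\varphi_j\rangle=\alpha_j$, then $P(\hat x_{j,n}>\tau+b)\to1$ for some $b>0$.
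\end{theorem}

Inequality \eqref{eq:cheb} with $\nu=\alpha_l$ makes the bound in (a) explicit. Suppose now that the $\alpha_l$, $l\in S$, are simple. If all of them occur in $\beta$, they can be given the same eigenfunctions in $c_1$ and $c_2$, and (b) applies for $\tau$ close to one. Hence {\it the test is consistent for all pairs in $\mathcal C(\alpha,\beta)$ and all models satisfying Assumption \ref{as:erg} if and only if some $\alpha_l$, $l\in S$, is absent from $\beta$.} Part (c) covers every flat pair with $S=\{j\}$ and $r\ge2$. For these pairs the test is consistent but the accompanying break date estimator is not.

There are undetected breaks for every $\tau$. Let $\alpha_1>\cdots>\alpha_{d+1}$ and
\[
c_2=c_1+b\,\varphi_{d+1}\otimes\varphi_{d+1},\qquad \alpha_d-\alpha_{d+1}<b<\frac{\alpha_d-\alpha_{d+1}}{1-\tau}.
\]
Then $\beta_d>\alpha_d$. Yet by (b), the joint test and the $d$th test have asymptotic power equal to their level for independent Gaussian curves. This model satisfies Assumption 3.2 of ARS as displayed, so parts (a) and (b) of their Theorem 3.3 need a further condition. Their proof uses $f_j(1-\tau)=\tau\alpha_j+(1-\tau)\beta_j$. The text after their assumption mentions common eigenspaces, but also expressly admits changing eigenfunctions. Their results under the null hypothesis and for the trace are not affected by this example.

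\subsection{The detection threshold of the CUSUM tests}

The spectra now stay fixed and $m=m_n$ may be of smaller order than $n$.

\begin{assumption}\label{as:gauss}
The errors are independent and Gaussian, and $\delta n\le k^*<n$.
\end{assumption}

\begin{theorem}\label{thm:cusum}
Let Assumptions \ref{as:spec} and \ref{as:gauss} hold.

(a) If $m/n^{1-1/(2r)}\to\infty$, then $J_{S,n}\stackrel P\to\infty$ uniformly over $\mathcal C(\alpha,\beta)$.

(b) If $m/n^{1-1/(2r)}\to0$, then \eqref{eq:null} holds for every flat pair.
\end{theorem}

\subsection{The detection threshold of the eigenvalue path}

It remains to see how much of this loss is due to the form of $J_{S,n}$. Suppose that the mean is known, say $\mu=0$, and consider the whole path
\[
Y_k=\Big(\lambda_l\Big(\sum_{i\le k}X_i\otimes X_i\Big)\Big)_{l\in S},\qquad k=1,\ldots,n.
\]
Let $P_{n,m}$ be the law of $(Y_1,\ldots,Y_n)$, and let $P_{n,0}$ be its law if all curves have covariance operator $c_1$. Put
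\[
\ell_n=n^{1-1/(2r-1)},\qquad
R_n=\max_{\delta n\le k\le n}\frac{\ell_n^{1/4}}{(n-k+\ell_n)^{3/4}}\Big|Y_k-\frac knY_n\Big|.
\]

\begin{theorem}\label{thm:path}
Let Assumptions \ref{as:spec} and \ref{as:gauss} hold with $\mu=0$.

(a) If $r\ge2$, then for every flat pair there is a constant $K$ such that, for all $n$ and $m$,
\[
d_{\rm TV}(P_{n,m},P_{n,0})\le K\Big\{\Big(\frac mn\Big)^{1/2}+\Big(\frac m{\ell_n}\Big)^{r-1/2}\Big\}.
\]

(b) Under $P_{n,0}$, $R_n=O_P(1)$. Under $P_{n,m}$ with $m\ge\ell_n$, $R_n\ge(m/\ell_n)^{r-3/4}/K-O_P(1)$. Both statements hold uniformly over $\mathcal C(\alpha,\beta)$.
\end{theorem}

If $m/\ell_n\to\infty$, comparing $R_n$ with a sufficiently slowly diverging threshold makes both error probabilities vanish. If $m/\ell_n\to0$, the power of every test based on the path exceeds its size by at most $o(1)$ at a flat pair, even if $c_1$, $c_2$ and $k^*$ are known. This covers weighted and self-normalized statistics, likelihood ratios and monitoring rules computed from the path. For $r=1$ one has $\ell_n=1$, and there is no such range of $m$.

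The loss comes from reducing the data to the path. Indeed, the sample eigenvalues of the last $m$ curves estimate $\beta$ with error $O_P(m^{-1/2})$, so the curves separate the same two hypotheses whenever $m\to\infty$.

Table \ref{tab} lists some cases. Since the upper bounds for $S=\{1,\ldots,d\}$ do not use $\beta_l\ge\alpha_l$, they also show that an increase of the $j$th eigenvalue, $j\ge2$, is found sooner in the worst case by testing the first $j$ eigenvalues jointly, provided these are simple.

\begin{table}[h]
\centering
\begin{tabular}{llccc}
\toprule
$S$ & Break & $r$ & CUSUM test & Whole path\\
\midrule
$\{1\}$ & $\beta_1<\alpha_1$ & $1$ & $n^{1/2}$ & $1$\\
$\{1\}$ & $\beta_1>\alpha_1$ & $2$ & $n^{3/4}$ & $n^{2/3}$\\
$\{j\}$ & $\beta_j<\alpha_j<\beta_{j-1}$ & $2j-1$ & $n^{1-1/(4j-2)}$ & $n^{1-1/(4j-3)}$\\
$\{j\}$ & $\beta_j>\alpha_j$ & $2j$ & $n^{1-1/(4j)}$ & $n^{1-1/(4j-1)}$\\
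$\{1,\ldots,d\}$ & $\beta_l\ge\alpha_l$, $l\le d$ & $2$ & $n^{3/4}$ & $n^{2/3}$\\
\bottomrule
\end{tabular}
\caption{Order of the number of post-break curves needed for least favorable eigenfunctions, under Assumptions \ref{as:spec} and \ref{as:gauss}. The last column assumes a known mean.}
\label{tab}
\end{table}

\section{An example}\label{sec:ex}

Let $e_1,\ldots,e_{2j}$ be orthonormal, write $x^{\otimes2}=x\otimes x$, and consider
\[
c_1=e_1^{\otimes2}+\sum_{i=1}^{j-1}(e_{2i}+e_{2i+1})^{\otimes2},\qquad
c_2=\sum_{i=1}^{j}(e_{2i-1}+e_{2i})^{\otimes2}.
\]
The $j$th eigenvalue doubles from $1$ to $2$, and no other eigenvalue changes. Nevertheless,
\begin{equation}\label{eq:ex}
0<f_j(s)-1\le\frac{s^{2j}}{(1-s)^{2j-1}},\qquad 0<s<1.
\end{equation}
To see this, let $A$ be the matrix of $c(s)-I$ in the basis $e_1,\ldots,e_{2j}$. It is tridiagonal, with off-diagonal entries $s,1-s,s,\ldots,s$ and diagonal $(0,\ldots,0,s-1)$. Hence $\det A=(-1)^js^{2j}$. The form of $A$ vanishes on the span of $e_1,e_3,\ldots,e_{2j-1}$, so $A$ has $j$ eigenvalues of each sign, and $f_j(s)-1$ is the smallest positive one. Its reciprocal is at least $(A^{-1})_{11}$, which equals $(1-s)^{2j-1}/s^{2j}$ by Cramer's rule.

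For instance, let the fifth eigenvalue double for the last quarter of the sample. With unchanged eigenfunctions, $f_5$ would rise by $0.25$ on $[0,1/4]$. By \eqref{eq:ex}, it rises here by less than $1.3\times10^{-5}$. The alternating pattern of $A$ is that of the dimerized chain of Su et al.\ (1979). Appendix \ref{app:A} adapts it to arbitrary spectra.

\section{Conclusion}\label{sec:conc}

When eigenfunctions may change, the worst-case performance of a test based on one simple partial sample eigenvalue is governed by an integer that can be read off from the two spectra. For independent Gaussian curves and a pre-break eigenvalue that is absent after the break, this integer gives the exact threshold of the ARS test and, with known mean, the exact extent to which any other use of the path can improve on it. The lower bounds do not apply to procedures that also use eigenfunctions or eigenvalues of the most recent curves. The upper bounds for late breaks have not been proved for dependent data, and the total variation bound has not been proved for paths centered by the full sample mean.

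\appendix

\section{Proofs of Theorems \ref{thm:cheb} and \ref{thm:order}}\label{app:A}

Weyl's inequality $|\lambda_l(c')-\lambda_l(c)|\le\|c'-c\|$ and the min-max principle are used freely. Theorem 2.2 of Li and Sze (2008), applied to $A'+\mathrm iB'$ and the point $0$, states the following. {\it If $A'$ and $B'$ are Hermitian matrices such that $aA'+bB'$ has at least $j$ nonnegative eigenvalues for all real $a$ and $b$, then both Hermitian forms vanish on a common complex subspace of dimension $j$.}

\begin{lemma}\label{lem:S}
Let $A$ and $B$ be Hermitian matrices with $\lambda_j((1-s)A+sB)\ge0$ for all $s\in[0,1]$. Then both forms are nonnegative on a common complex subspace of dimension $j$.
\end{lemma}

\begin{proof}
Put $A'=A\oplus(-I_j)\oplus0_j$ and $B'=B\oplus0_j\oplus(-I_j)$. The matrix $aA'+bB'$ has $j$ nonnegative eigenvalues in its first block if $a,b\ge0$, in its second if $a<0$, and in its third if $b<0$. On the subspace given by Li and Sze, every vector $(x,y,z)$ satisfies $\langle Ax,x\rangle=|y|^2$ and $\langle Bx,x\rangle=|z|^2$. The map $(x,y,z)\mapsto x$ is therefore injective on this subspace, and its image is as required.
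\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cheb}]
(a) If the spectral expansions of $c_1$ and $c_2$ are truncated after more and more terms, then $\eta$ and $L$ converge, while $q$ and $g_1,\ldots,g_p$ are eventually unchanged. It thus suffices to treat nonnegative definite matrices of size at least $p$, acting on a complex space.

Let $a=\min_{0\le s\le1-\tau}f_j(s)$. Lemma \ref{lem:S}, applied to $c(0)-aI$ and $c(1-\tau)-aI$, gives a subspace $N$ of dimension $j$ such that $\langle c(s)x,x\rangle\ge a|x|^2$ for $x\in N$ and $s\in[0,1-\tau]$. Choose a subspace of dimension $p$ that contains $N$ and $\psi_1,\ldots,\psi_q$, and let $\tilde c(s)$ be the compression of $c(s)$ to it. Then $a\le\lambda_j(\tilde c(s))\le f_j(s)$ on $[0,1-\tau]$, so that
\[
|\lambda_j(\tilde c(s))-\nu|\le\eta,\qquad 0\le s\le1-\tau.
\]
Furthermore, $\lambda_l(\tilde c(1))=\beta_l$ for $l\le q$, and $\lambda_l(\tilde c(1))\le\beta_l\le\nu$ for $q<l\le p$. Hence $\tilde g_l=|\lambda_l(\tilde c(1))-\nu|\ge g_l$ for all $l\le p$. By Weyl's inequality, $|\lambda_l(\tilde c(s))-\nu|\le\tilde g_l+L$.

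Now $P(s)=\det(\tilde c(s)-\nu I)$ is a real polynomial of degree at most $p$. Such a polynomial, if bounded by one on $[-1,1]$, is bounded by $T_p(x)$ at every $x>1$; see Rivlin (1990). After mapping $[0,1-\tau]$ onto $[-1,1]$, this gives
\[
\prod_{l\le p}\tilde g_l=|P(1)|\le T_p\Big(\frac{1+\tau}{1-\tau}\Big)\max_{0\le s\le1-\tau}|P(s)|
\le T_p\Big(\frac{1+\tau}{1-\tau}\Big)\,\eta\prod_{l\le p,\;l\ne j}(\tilde g_l+L).
\]
Since $g\mapsto g/(g+L)$ is increasing, \eqref{eq:cheb} follows.

(b) By scaling, let $\nu=1$. Let $P(s)=T_p(2s/(1-\tau)-1)$, which is positive for $s\ge1$. Fix $1<z_1<\cdots<z_{p-1}$ and expand
\[
R(s)=\frac{(-1)^pP(s)}{\prod_i(z_i-s)}=b_0+b_1s+\sum_{i=1}^{p-1}\frac{a_i}{z_i-s}.
\]
The sign of $a_i$ is $(-1)^{p+i-1}$. For $\theta>0$, let $A(s)$ be the symmetric matrix with indices $0,\ldots,p-1$ whose only possibly nonzero entries are
\[
A_{00}=\theta(b_0+b_1s),\qquad A_{0i}=A_{i0}=\sqrt{\theta|a_i|},\qquad A_{ii}=(-1)^{p+i}(z_i-s),\qquad i\ge1.
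\]
As $\theta\to0$, uniformly on $[0,1]$, $p-1$ eigenvalues tend to the $A_{ii}$, $i\ge1$. Of these, $\lfloor(p-1)/2\rfloor=j-1$ are positive. The remaining eigenvalue $\lambda$ tends to zero, so it is the $j$th largest. It solves $\lambda=A_{00}+\sum_iA_{0i}^2/(\lambda-A_{ii})$, whence $\lambda=\theta R(s)+o(\theta)$. As $R(1)$ has sign $(-1)^p$, the matrix $A(1)$ has exactly $q$ positive eigenvalues for small $\theta$.

Fix $\omega>0$ with $\omega z_i\le1/2$ for all $i$. For small $\theta$, $c(s)=I_p+\omega A(s)$ is positive definite on $[0,1]$; extend it by zero to $H$. As $\theta\to0$, the ratios $L/g_l$, $l\le p$, $l\ne j$, tend to the numbers $1/(z_i-1)$, and
\[
\frac{g_j}{\eta}\to\frac{|R(1)|}{\max_{0\le s\le1-\tau}|R(s)|}\ge P(1)\prod_i\frac{z_i-1+\tau}{z_i-1}.
\]
Finally, let all $z_i$ tend to $1+1/\rho$ and take a diagonal sequence.
\end{proof}

From here on, $K$ denotes a positive constant that may change from line to line. It depends only on $\alpha$, $\beta$, $S$, $\delta$ and $w$, and also on the pair and on $\tau$ where these have been fixed.

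Suppose the $\alpha_l$, $l\in S$, are simple. Let $\gamma$ be the smallest distance from one of them to a neighboring eigenvalue, let $L_0=\max\{\alpha_1,\beta_1\}\ge\|c_2-c_1\|$, and let $\epsilon_0=\gamma/(16L_0)$. For complex $|s|\le2\epsilon_0$, a Neumann series shows that the Riesz projection $P_l(s)$ of $c(s)$ for the circle of radius $\gamma/2$ about $\alpha_l$ is analytic, with $\|P_l(s)-P_l(0)\|\le1/3$. Thus
\[
v_l(s)=\frac{P_l(s)\varphi_l}{\langle P_l(s)\varphi_l,\varphi_l\rangle}\qquad\mbox{and}\qquad f_l(s)=\langle c(s)v_l(s),\varphi_l\rangle
\]
are analytic and bounded by $K$. By Cauchy's estimates, their derivatives of any fixed order are bounded by $K$ on $[0,\epsilon_0]$. On this interval, $u_l=v_l/\|v_l\|$ is $K$-Lipschitz, $f_l'=\langle(c_2-c_1)u_l,u_l\rangle$, and $f_l$ is at distance at least $\gamma/2$ from the other eigenvalues.

\begin{lemma}\label{lem:jet}
Under Assumption \ref{as:spec}, $\max_{l\in S}\max_{1\le a\le r}|f_l^{(a)}(0)|\ge1/K$ on $\mathcal C(\alpha,\beta)$.
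\end{lemma}

\begin{proof}
Suppose that the maximum tends to zero along a sequence of pairs. All $o(1)$ terms refer to this sequence.

In case (i), put $A=c_1-\alpha_jI$ and $B=c_2-\alpha_jI$. The norm of $B^{-1}$ is finite and fixed. Write $x(t)=v_j(t/(1+t))=\sum_ax_at^a$, where $x_0=\varphi_j$ and each coefficient is bounded along the sequence. Comparing coefficients in
\[
(A+tB)x(t)=(1+t)\{f_j(t/(1+t))-\alpha_j\}\,x(t)
\]
gives
\begin{equation}\label{eq:chain}
Ax_0=0,\qquad Ax_a+Bx_{a-1}=o(1),\qquad1\le a\le r.
\end{equation}
Let $a+b\le r-1$. Then $\langle Bx_a,x_b\rangle=-\langle x_{a+1},Ax_b\rangle+o(1)$. This is $o(1)$ if $b=0$, and equals $\langle Bx_{a+1},x_{b-1}\rangle+o(1)$ otherwise. Induction on $b$ and one more use of \eqref{eq:chain} yield
\begin{equation}\label{eq:neutral}
\langle Bx_a,x_b\rangle=o(1)\quad(a+b\le r-1),\qquad\langle Ax_a,x_b\rangle=o(1)\quad(a+b\le r).
\end{equation}
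Next, $\|\sum_{a\le r}y_ax_a\|$ is eventually bounded away from zero, uniformly over unit vectors $y\in\mathbb R^{r+1}$. Otherwise $\sum_ay_ax_a=o(1)$ for suitable unit vectors along a subsequence. By \eqref{eq:chain}, the operator $-B^{-1}A$ maps $x_0$ to $0$ and $x_a$ to $x_{a-1}+o(1)$. Applying its powers $r,r-1,\ldots,0$ in turn shows that $y_r,y_{r-1},\ldots,y_0$ are all $o(1)$, which is impossible.

If $r=2j$, it follows from \eqref{eq:neutral} that $\langle Ax,x\rangle=o(1)\|x\|^2$ uniformly on the span of $x_0,\ldots,x_j$, which has dimension $j+1$. Hence $\alpha_{j+1}\ge\alpha_j$, a contradiction. If $r=2q+1$, the same argument with $B$ and $x_0,\ldots,x_q$ gives $\beta_{q+1}\ge\alpha_j$, again a contradiction.

In case (ii), let $E_{li}$ be the entries of $c_2-c_1$ in a complete eigenbasis of $c_1$ that begins with $\varphi_1,\ldots,\varphi_d$, and let $\alpha_i'$ be the corresponding eigenvalues. The usual perturbation formulas are $f_l'(0)=E_{ll}$ and $f_l''(0)=2\sum_{i\ne l}E_{li}^2/(\alpha_l-\alpha_i')$. For $b\le d$, terms with both indices at most $b$ cancel in the sum
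\[
\sum_{l\le b}f_l''(0)=2\sum_{l\le b}\sum_{i>b}\frac{E_{li}^2}{\alpha_l-\alpha_i'}\ge\frac2{\alpha_1}\sum_{i>b}E_{bi}^2.
\]
By symmetry of $E$, it follows that $\|(c_2-\alpha_lI)\varphi_l\|=o(1)$ for all $l\le d$. But one of these $\alpha_l$ has a fixed positive distance from the spectrum of $c_2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:order}]
(a) Let $t\le\epsilon_0$. The function $s\mapsto f_l(ts)-\alpha_l$ differs on $[0,1]$ from its Taylor polynomial of degree $r$ by at most $Kt^{r+1}$. All norms on the polynomials of degree at most $r$ are equivalent, so
\[
\max_{l\in S}\max_{1\le a\le r}|f_l^{(a)}(0)|\,t^a\le K\{\eta_S(t)+t^{r+1}\}.
\]
Lemma \ref{lem:jet} gives the claim for $t\le1/K$, and monotonicity of $\eta_S$ extends it to $[0,1]$. Together with a Taylor expansion of $f_l'$, the last display then also gives
\begin{equation}\label{eq:markov}
t|f_l'(t)|\le K\eta_S(t),\qquad l\in S,\quad0\le t\le\epsilon_0.
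\end{equation}

(b) In case (i), put $\nu=\alpha_j$ and let $(e_i)$ be an orthonormal basis. For $a>0>b$, the matrix
\[
F(a,b)=\begin{pmatrix}0&\sqrt{-ab}\\ \sqrt{-ab}&a+b\end{pmatrix}
\]
has eigenvalues $a$ and $b$. Define $A$ and $B$ on the span of $e_1,\ldots,e_r$ as follows.
\begin{itemize}
\item $Ae_1=0$. For $1\le i\le\lfloor(r-1)/2\rfloor$, $A$ acts on the ordered pair $(e_{2i+1},e_{2i})$ as $F(\alpha_{j-i}-\nu,\alpha_{j+i}-\nu)$. If $r=2j$, then $Ae_r=(\alpha_r-\nu)e_r$.
\item For $1\le i\le\lfloor r/2\rfloor$, $B$ acts on $(e_{2i-1},e_{2i})$ as $F(\beta_i-\nu,\beta_{q+i}-\nu)$. If $r=2q+1$, then $Be_r=(\beta_r-\nu)e_r$.
\end{itemize}
This is possible because $\lfloor(r-1)/2\rfloor\le j-1$ and $\lfloor r/2\rfloor\le q$. Set $c_1=\nu I+A$ and $c_2=\nu I+B$ on this span, and assign the unused terms of $\alpha$ and $\beta$ to $e_{r+1},e_{r+2},\ldots$. The resulting pair lies in $\mathcal C(\alpha,\beta)$.

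The matrix $(1-s)A+sB$ is tridiagonal. Its diagonal vanishes at the odd positions below $r$, and its $(2i-1,2i)$ entry is $sb_i$ for a constant $b_i$. The three-term recursion for its leading principal minors $d_0=1,d_1,\ldots,d_r$ gives $d_i=0$ for odd $i<r$ and $d_{2i}=-s^2b_i^2d_{2i-2}$. If $r$ is odd, it also gives $d_r=s(\beta_r-\nu)d_{r-1}$. In both cases the determinant is a constant multiple of $s^r$. For small $s$, one eigenvalue is $f_j(s)-\nu$ and the others are bounded away from zero. Hence $f_j(s)-\nu=O(s^r)$, and $f_j'(s)=O(s^{r-1})$ by analyticity. Since $V_2(s)=f_j(s)+(1-s)f_j'(s)$, \eqref{eq:flat} follows.

In case (ii), choose $i\ge d$ with $\beta_{i+1}<\alpha_d$. For $l\le d$, let $\varphi_l=\psi_l\cos\theta_l+\psi_{i+l}\sin\theta_l$, where $\beta_l\cos^2\theta_l+\beta_{i+l}\sin^2\theta_l=\alpha_l$. Complete these functions to an orthonormal system. Then $V_2(0)=D$ and $f_l'(0)=0$ for $l\le d$, which implies \eqref{eq:flat} with $r=2$.
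\end{proof}

\section{Proofs of Theorems \ref{thm:cons}, \ref{thm:cusum} and \ref{thm:path}}\label{app:B}

Write $\hat\Sigma(l,l')=Q(y_l,y_{l'})$, where $Q(y,y')=n^{-1}y^\top\Pi W\Pi y'$, $W=(w((i-i')/h))_{i,i'\le n}$ and $\Pi$ is the centering matrix. Abbreviate $Q(y)=Q(y,y)$. Then $Q^{1/2}$ is a seminorm that vanishes on constant vectors, and
\begin{equation}\label{eq:Q}
Q(y)\le\frac{Kh}n|y|^2,\qquad\tr(\Pi W\Pi)=n-O(h),\qquad|\Pi W\Pi|^2\le Knh.
\end{equation}
In particular, $\tr(\hat\Sigma)=O_P(h)$ under bounded fourth moments. Note also that $J_{S,n}\ge\sup_x|\kappa_n(x)|^2/\tr(\hat\Sigma)$.

If $\lambda_l(c)$ has unit eigenfunction $u$ and distance at least $g$ from the other eigenvalues, then the suitably signed $l$th eigenfunction $u'$ of another covariance operator $c'$ satisfies
\begin{equation}\label{eq:pert}
\|u'-u\|\le\frac{3\|c'-c\|}g,\qquad
|\lambda_l(c')-\lambda_l(c)-\langle(c'-c)u,u\rangle|\le\frac{6\|c'-c\|^2}g.
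\end{equation}
The first bound is standard; see Lemma 2.3 of Horv\'ath and Kokoszka (2012). The second follows from it and the identity $\{\lambda_l(c')-\lambda_l(c)\}\langle u,u'\rangle=\langle(c'-c)u,u'\rangle$.

For independent Gaussian errors, put $M_k=\sum_{i\le k}\varepsilon_i\otimes\varepsilon_i$, $N_k=M_k-kc(s_k)$ and $Y_{k,l}=\lambda_l(M_k)$. Doob's inequality for martingales in a Hilbert space gives
\begin{equation}\label{eq:doob}
\E\Big[\max_{a\le k\le b}\|N_b-N_k\|^2\Big]\le K(b-a),\qquad\max_{k\le n}\|n\hat c_{k/n}-M_k\|=O_P(1),
\end{equation}
the latter because $\max_{k\le n}\|\sum_{i\le k}\varepsilon_i\|=O_P(\sqrt n)$.

Note that $s_k\le s_n=m/n$. Suppose that on $[0,s_n]$ the $f_l$, $l\in S$, stay at distance at least $1/K$ from the other eigenvalues, as they do for simple $\alpha_l$ if $s_n\le\epsilon_0$. Put $\zeta_{i,l}=\langle\varepsilon_i,u_l(s_n)\rangle$ and $U_{k,l}=\sum_{i\le k}(\zeta_{i,l}^2-\E[\zeta_{i,l}^2])$. By \eqref{eq:pert} and \eqref{eq:doob}, uniformly in $\lfloor\delta n\rfloor\le k\le n$,
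\begin{equation}\label{eq:lin}
Y_{k,l}=kf_l(s_k)+U_{k,l}+O_P\Big(1+\sqrt n\max_{s\le s_n}\|u_l(s)-u_l(s_n)\|\Big).
\end{equation}
Moreover, $\|\hat\varphi_l-u_l(s_n)\|+\|\bar\varepsilon\|=O_P(n^{-1/2})$. Thus $\sum_i(y_{l,i}-\zeta_{i,l}^2)^2=O_P(1)$, and with $z_l=(\zeta_{i,l}^2)_{i\le n}$,
\begin{equation}\label{eq:Qz}
Q(y_l-z_l)=O_P(h/n).
\end{equation}

\begin{lemma}\label{lem:null}
In the setting of \eqref{eq:lin}, suppose that $\sqrt n\,\eta_S(s_n)\to0$, that $\max_{s\le s_n}\|u_l(s)-u_l(s_n)\|\to0$ for $l\in S$, and that
\[
|V_1(s_n)-D|^2+s_n|V_2(s_n)-D|^2=O(n^{-1/2}).
\]
Then \eqref{eq:null} holds.
\end{lemma}

\begin{proof}
On an enlarged probability space, write $(\zeta_{i,l})_{l\in S}=V^{1/2}Z_i$ with independent standard normal vectors $Z_i$. Here $V=V_1(s_n)$ for $i\le k^*$ and $V=V_2(s_n)$ otherwise. Let $\xi_{l,i}=\alpha_lZ_{i,l}^2$. Since $D$ is positive definite, $|V^{1/2}-D^{1/2}|\le K|V-D|$, and so
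\[
\sum_{i\le n}\E[(\zeta_{i,l}^2-\xi_{l,i})^2]=O(\sqrt n).
\]
By Doob's inequality, \eqref{eq:doob} and \eqref{eq:lin}, $n\hat\lambda_l(k/n)=\sum_{i\le k}\xi_{l,i}+o_P(\sqrt n)$ uniformly in $k\ge\lfloor\delta n\rfloor$. Donsker's theorem shows that $\kappa_n$ converges weakly to $(\sqrt2\alpha_lB_l)_{l\in S}$ on $[\delta,1]$.

By \eqref{eq:Q} and \eqref{eq:Qz}, $Q(y_l-\xi_l)=O_P(h/\sqrt n)=o_P(1)$. Also by \eqref{eq:Q}, the form $Q(\xi_l,\xi_{l'})$ in independent variables has mean $2\alpha_l^2\mathbf 1\{l=l'\}+o(1)$ and variance $O(h/n)$. Hence $\hat\Sigma\stackrel P\to2D^2$.
\end{proof}

\begin{lemma}\label{lem:drift}
Under Assumptions \ref{as:spec} and \ref{as:gauss}, uniformly over $\mathcal C(\alpha,\beta)$,
\[
\max_{k^*\le k\le n}\Big|Y_k-\frac knY_n\Big|\ge\frac\delta2\,n\,\eta_S(s_n)-O_P(\sqrt m).
\]
\end{lemma}

\begin{proof}
The points $s_k$, $k^*\le k\le n$, form a grid in $[0,s_n]$ with mesh at most $1/(\delta n)$, and $f_l$ is $L_0$-Lipschitz. Hence there are nonrandom $l\in S$ and $k\ge k^*$ with
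\[
k|f_l(s_k)-f_l(s_n)|\ge\delta n\eta_S(s_n)/2-L_0.
\]
It suffices to show that $Y_{k,l}-(k/n)Y_{n,l}$ differs from $k\{f_l(s_k)-f_l(s_n)\}$ by $O_P(\sqrt m)$. If $s_n>\epsilon_0$, Weyl's inequality bounds the difference by $O_P(\sqrt n)=O_P(\sqrt m)$. If $s_n\le\epsilon_0$, then \eqref{eq:lin} and the Lipschitz property of $u_l$ show that it equals
\[
-(U_{n,l}-U_{k,l})+\frac{n-k}nU_{n,l}+O_P(1+m/\sqrt n)=O_P(\sqrt m).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cons}]
(a) The ergodic theorem in the space of Hilbert--Schmidt operators shows that $\hat c_x$ converges in probability to $x\,c((1-\tau/x)_+)$, uniformly on $[\delta,1]$. So $n^{-1/2}\kappa_{n,l}$ converges uniformly to
\[
\Delta_l(x)=x\{f_l((1-\tau/x)_+)-f_l(1-\tau)\}.
\]
Restricting $x$ to $[\tau,1]$ gives
\[
\max|\Delta_l|\ge\tau\max_{0\le s\le1-\tau}|f_l(s)-f_l(1-\tau)|\ge\tau\eta_{\{l\}}(1-\tau)/2.
\]
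If $\alpha_l$ is positive and absent from $\beta$, this is positive by Theorem \ref{thm:cheb} with $\nu=\alpha_l$. Since $\tr(\hat\Sigma)=O_P(h)=o_P(n)$, $J_{S,n}$ diverges.

(b) By continuity, the strict inequalities hold with a uniform margin on an interval that eventually contains $[0,s_n]$. There $f_l\equiv\alpha_l$, $u_l\equiv\varphi_l$ and $V_1\equiv V_2\equiv D$. Apply Lemma \ref{lem:null}.

(c) On $[\delta,\tau]$, $|\Delta_j|\le|\Delta_j(\tau)|$. If $\Delta_j(\tau)=0$, then $|\Delta_j(\tau)|<\max|\Delta_j|$ by (a). The same holds if $\Delta_j(\tau)\ne0$, because $f_j'(0)=0$ makes the right derivative of $\Delta_j$ at $\tau$ equal to $\Delta_j(\tau)/\tau$. By continuity, the maximum of $|\Delta_j|$ on $[\delta,\tau+b]$ is below its global maximum for some $b>0$. Uniform convergence completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cusum}]
(a) Write $\eta_n=\eta_S(s_n)$. Theorem \ref{thm:order}(a) gives $n\eta_n^2\to\infty$. By Lemma \ref{lem:drift} and \eqref{eq:doob}, $\sup_x|\kappa_n(x)|\ge\delta\sqrt n\eta_n/2-O_P(1)$. It remains to show that $\tr(\hat\Sigma)=o_P(n\eta_n^2)$.

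If $s_n>\epsilon_0$, this follows from $\eta_n\ge1/K$. Let $s_n\le\epsilon_0$. Independence and \eqref{eq:Q} give $\E[Q(z_l-\E[z_l])]\le K$. The vector $\E[z_l]$ is a constant vector plus $f_l'(s_n)$ in its last $m$ coordinates. By \eqref{eq:Q} and \eqref{eq:markov},
\[
Q(\E[z_l])\le Khs_nf_l'(s_n)^2\le K\frac hm\,n\eta_n^2=o(n\eta_n^2),
\]
because $m\ge\sqrt n$ eventually. Now use \eqref{eq:Qz}. All bounds are uniform over $\mathcal C(\alpha,\beta)$.

(b) Here $s_n^r=o(n^{-1/2})$. The identity $(1-s)V_1(s)+sV_2(s)=\mathrm{diag}(f_l(s)\colon l\in S)$ and \eqref{eq:flat} give $|V_1(s)-D|=O(s^r)$. The last quantity in Lemma \ref{lem:null} is thus $O(s_n^{2r-1})=O(s_n^r)$. The other two conditions follow from \eqref{eq:flat} and $s_n\to0$.
\end{proof}

The total variation bound rests on the next lemma. It shows that one step of the path carries almost the same information as the squared scores of the new curve.

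\begin{lemma}\label{lem:step}
Let $M$ be a covariance operator whose eigenvalues $\lambda_l(M)$, $l\in S$, have unit eigenfunctions $e_l$ and are each at distance at least $\Gamma$ from all other eigenvalues. Let $X$ be centered Gaussian with $\E[\|X\|^2]\le K$, and suppose that $\zeta=(\langle X,e_l\rangle)_{l\in S}$ has covariance matrix $V\ge D/2$. Then the laws of
\[
\big(\lambda_l(M+X\otimes X)-\lambda_l(M)\big)_{l\in S}\qquad\mbox{and}\qquad(\zeta_l^2)_{l\in S}
\]
are within total variation distance $K/\Gamma$.
\end{lemma}

\begin{proof}
It may be assumed that $\Gamma$ is large. For $\|x\|^2<\Gamma/4$, put $t_l(x)=\lambda_l(M+x\otimes x)-\lambda_l(M)\in[0,\|x\|^2]$. The perturbed eigenvalue is simple, with unit eigenfunction $e'$, say. So $t_l$ is smooth, with gradient $2\langle x,e'\rangle e'$.

Let $G_l(t)$ equal $((\lambda_l(M)+t)I-M)^{-1}$ on $e_l^\perp$ and zero on $e_l$. Then $\|G_l(t)\|\le2/\Gamma$ for $0\le t\le\Gamma/4$, and $a_l(x)=\langle G_l(t_l(x))x,x\rangle$ satisfies
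\begin{equation}\label{eq:a}
|a_l(x)|\le2\|x\|^2/\Gamma\le1/2,\qquad\|\nabla a_l(x)\|\le K\|x\|/\Gamma.
\end{equation}
The classical secular equation for a rank one update takes the form
\begin{equation}\label{eq:sec}
t_l(x)\{1-a_l(x)\}=\langle x,e_l\rangle^2.
\end{equation}
Indeed, with $b=\langle x,e'\rangle$, the eigenvalue equation gives $t_l\langle e',e_l\rangle=b\langle x,e_l\rangle$ and $e'=\langle e',e_l\rangle e_l+bG_l(t_l)x$. The inner product of the second identity with $t_lx$ is \eqref{eq:sec} multiplied by $b$. If $b=0$, then $e'=\pm e_l$ and both sides of \eqref{eq:sec} vanish.

By Gaussian regression, $X=F\zeta+\xi$, where $\xi$ is independent of $\zeta$ and orthogonal to the $e_l$, and $F$ is linear with $\|F\|\le K$ and $\langle Fz,e_l\rangle=z_l$. Condition on $\xi$ with $\|\xi\|\le\Gamma^{1/4}$. On the ball $\mathcal B=\{|z|\le\Gamma^{1/4}\}$, define
\[
\Phi_l(z)=z_l\{1-a_l(Fz+\xi)\}^{-1/2},\qquad l\in S.
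\]
By \eqref{eq:sec}, $t_l(X)=\Phi_l(\zeta)^2$ if $\zeta\in\mathcal B$. By \eqref{eq:a},
\[
|\Phi(z)-z|\le\rho(z)|z|,\qquad\|\Phi'(z)-I\|\le\rho(z),\qquad\rho(z)=K\frac{|z|^2+\|\xi\|^2}\Gamma\le\frac12.
\]
In particular, $\Phi$ is injective on the convex set $\mathcal B$. If $\phi$ is the density of $\zeta$, these bounds and $V\ge D/2$ imply
\[
\phi(\Phi(z))|\det\Phi'(z)|\ge\phi(z)\{1-K(1+|z|^2)\rho(z)\}.
\]
By a change of variables, the law of $\zeta$ and the measure $P(\Phi(\zeta)\in\cdot\,,\zeta\in\mathcal B)$ have common mass
\[
\int_{\mathcal B}\min\{\phi(z),\phi(\Phi(z))|\det\Phi'(z)|\}\,dz\ge P(\zeta\in\mathcal B)-K\frac{1+\|\xi\|^2}\Gamma.
\]
Squaring the coordinates cannot decrease the common mass. The fourth moments of $|\zeta|$ and $\|\xi\|$ are bounded, so each exceeds $\Gamma^{1/4}$ with probability at most $K/\Gamma$. Integrating over $\xi$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:path}]
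(a) Fix a small $\epsilon\in(0,\epsilon_0]$, depending on the pair. By enlarging $K$, it may be assumed that $m/n\le\epsilon$. For $k^*\le k<n$, let $\Omega_k=\{\|N_k\|\le\epsilon n\}$, so that $P(\Omega_k^c)\le K/n$. On $\Omega_k$, the eigenvalues of $M_k$ with indices in $S$ are at distance at least $\gamma n/4$ from the others. Let $e_l$ be their eigenfunctions, with signs matching $u_l(s_k)$. Put $\hat V_k=(\langle c_2e_l,e_{l'}\rangle)_{l,l'\in S}$ on $\Omega_k$, and $\hat V_k=D$ otherwise. By \eqref{eq:pert} and \eqref{eq:flat},
\begin{equation}\label{eq:Vk}
|\hat V_k-D|\le K\{\|N_k\|/n+(m/n)^{r-1}\}.
\end{equation}
As $r\ge2$, it follows that $\hat V_k\ge D/2$ if $\epsilon$ is small enough.

Let $\chi(V)$ be the law of the squared coordinates of an $N(0,V)$ vector. Apply Lemma \ref{lem:step} conditionally on the past at each step, and use a maximal coupling with independent auxiliary randomness. This produces vectors $\Delta_{k+1}$, $k^*\le k<n$, such that
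\[
P(\Delta_{k+1}\ne Y_{k+1}-Y_k)\le K/n,
\]
and such that $\Delta_{k+1}$ has conditional law $\chi(\hat V_k)$ given $X_1,\ldots,X_k$ and $\Delta_{k^*+1},\ldots,\Delta_k$.

Let $P'$ be the law of $(X_1,\ldots,X_{k^*},\Delta_{k^*+1},\ldots,\Delta_n)$. Let $P''$ be the product of the law of $(X_1,\ldots,X_{k^*})$ and $\chi(D)^{\otimes m}$. The chain rule, convexity and the data processing inequality for the Kullback--Leibler divergence give
\begin{align*}
\mathrm{KL}(P'\,\|\,P'')&\le\sum_{k=k^*}^{n-1}\E\big[\mathrm{KL}(N(0,\hat V_k)\,\|\,N(0,D))\big]\\
&\le K\sum_{k=k^*}^{n-1}\E[|\hat V_k-D|^2]\le K\Big\{\frac mn+\frac{m^{2r-1}}{n^{2r-2}}\Big\},
\end{align*}
where the last step uses \eqref{eq:Vk} and \eqref{eq:doob}. Note that $n^{2r-2}=\ell_n^{2r-1}$. The coupling fails at some step with probability at most $Km/n$. By Pinsker's inequality, $P_{n,m}$ is therefore within the asserted distance of the law of the path built from $P''$, which does not depend on $c_2$. The same argument applies with $c_2$ replaced by $c_1$, since then $V_2\equiv D$. The triangle inequality finishes the proof.

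(b) Write $\ell=\ell_n$. The weight in $R_n$ is at most $(n-k+\ell)^{-1/2}\le1$. Under $P_{n,0}$, \eqref{eq:lin} gives, uniformly in $k\ge\delta n$,
\[
\Big|Y_k-\frac knY_n\Big|\le|U_n-U_k|+\frac{n-k}n|U_n|+O_P(1).
\]
The last two terms contribute $O_P(1)$ to $R_n$. On the block $2^a\ell\le n-k+\ell<2^{a+1}\ell$, the weighted maximum of the first term has expectation at most $K2^{-a/4}$ by \eqref{eq:doob}. Summing over $a\ge0$ gives $R_n=O_P(1)$.

Under $P_{n,m}$ with $m\ge\ell$, the weight is at least $\ell^{1/4}(2m)^{-3/4}$ for $k\ge k^*$. Lemma \ref{lem:drift} and Theorem \ref{thm:order}(a) yield
\[
R_n\ge\frac1K\,\ell^{1/4}m^{r-3/4}n^{1-r}-O_P(1)=\frac1K\Big(\frac m\ell\Big)^{r-3/4}-O_P(1),
\]
because $n^{r-1}=\ell^{r-1/2}$.
\end{proof}

\end{document}
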